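\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\tracenorm}[1]{\|#1\|_{1}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{d}_{\mathrm{KL}}}

\title{The Single-Qubit Tomography Lower Bound Is Elementary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
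\maketitle

\begin{abstract}
Acharya, Dharmavarapu, Liu, and Yu showed that adaptive single-qubit measurements need $\Omega\big(10^N/(\sqrt N\eps^2)\big)$ copies to learn an $N$-qubit state to trace distance $\eps$. We give a short, self-contained proof that uses no matrix concentration theorem, no mutual information, and no binomial estimates. It yields $N^{1/3}$ in place of $\sqrt N$. One further lemma removes this factor too, so the copy complexity of single-qubit tomography is $\Theta(10^N/\eps^2)$.
\end{abstract}

\section{Introduction}

In quantum tomography we measure $n$ copies of an unknown $N$-qubit state $\rho\in\mathbb C^{d\times d}$, $d=2^N$, and must return $\hat\rho$ with $\tracenorm{\hat\rho-\rho}\le\eps$. The cost depends on which measurements are allowed. It is $\Theta(4^N/\eps^2)$ when all copies may be measured jointly~\cite{HHJWY17,OW16}, and $\Theta(8^N/\eps^2)$ when they are measured one at a time~\cite{KRT17,HHJWY17,CHLLS23}. When every qubit must be measured on its own, Pauli measurements achieve $O(10^N/\eps^2)$~\cite{Yu20,dGK24,ADLY25a}. Acharya, Dharmavarapu, Liu, and Yu~\cite{ADLY25b} proved that no adaptive single-qubit scheme improves on this by more than a factor $O(\sqrt N)$.

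Their proof perturbs the maximally mixed state along the Pauli observables of weight at least $9N/10$, and it imports two substantial results. One is a matrix concentration theorem based on free probability (see~\cite{BBvH23}), which shows that the perturbed matrices are states. The other is a bound from~\cite{ADLY25a} on the mutual information of adaptive measurements. This leads to the question we study.
\begin{center}
Can the $\mathbf{10^N}$ lower bound be proved from first principles?
\end{center}

\subsection{Our results}

It can, and the resulting bound is slightly stronger.

\begin{theorem}\label{thm:main}
Let $N\ge1$ and $0<\eps\le1/3000$. Suppose that an adaptive single-qubit scheme on $n$ copies achieves $\tracenorm{\hat\rho-\rho}\le\eps$ with probability at least $0.9$ for every $N$-qubit state $\rho$. Then
\[
n\ge10^{-7}\cdot\frac{10^N}{N^{1/3}\eps^2}.
\]
\end{theorem}

Since $N^{1/3}\le\sqrt N$, this gives the main theorem of~\cite{ADLY25b}. That theorem leaves the range of $\eps$ implicit, but its proof also needs $\eps$ to be below an absolute constant. Some such condition is unavoidable, because no copies are needed when $\eps\ge2$.

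Running the same argument on a second hard case gives the exact order. This step is optional, and Theorem~\ref{thm:main} does not depend on it.

\begin{theorem}\label{thm:sharp}
For $0<\eps\le10^{-7}$, every scheme as in Theorem~\ref{thm:main} has $n=\Omega(10^N/\eps^2)$.
\end{theorem}

This matches the Pauli upper bound quoted above.

\begin{corollary}
For $0<\eps\le10^{-7}$, single-qubit tomography has copy complexity $\Theta(10^N/\eps^2)$, and non-adaptive Pauli measurements attain it.
\end{corollary}

\subsection{Our techniques}

We keep the outline of~\cite{ADLY25a,ADLY25b}: perturb $\eye/d$ with random signs, and apply Assouad's method~\cite{Assouad83}. Three changes make the outline elementary.

\paragraph{Weights in place of a cutoff.} We do not select Pauli observables by weight. We scale them according to a product distribution, so that the information bound factors over qubits and becomes the one-line computation~\eqref{eq:ten}.

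\paragraph{A few qubits pay for positivity.} On about $\log_2N$ of the qubits we perturb by matrices with nonnegative entries. The moments of the whole perturbation are then dominated, term by term, by those of a matrix of size at most $2N$. A union bound handles that small matrix. This replaces the matrix concentration theorem.

\paragraph{Two states at a time.} We only compare pairs of states that differ in one sign, and we view an adaptive scheme as a single POVM with product elements. No mixtures or chain rules appear. Moreover, the perturbation may be too large with probability $0.05$, whereas the argument in~\cite{ADLY25b} needs this probability to be about $10^{-N}$ or smaller.

\subsection{Related works}

The closest work is~\cite{ADLY25b}, which contains the only earlier proof that we know. Its bound is still the one quoted in the recent paper~\cite{ADLY26} on mixedness testing. From~\cite{ADLY25b} we take the use of the Bloch ball and the role of $10=1+3^2$. Lemma~\ref{lem:hamming} is a weighted form of the duality argument in~\cite{ADLY25a}. Our weights are proportional to the variance bounds in the analysis of the Pauli estimator~\cite{Yu20,dGK24,ADLY25a}, and they also appear in the testing algorithm of~\cite{ADLY26}.

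The fact that a random tensor factor of logarithmic dimension removes the logarithm from matrix norm bounds is due to Haagerup and Thorbj\o rnsen~\cite{HT99}; see also~\cite{Pisier14}. Comparing moments with those of a small Wigner matrix is also the method of Bandeira and van Handel~\cite{BvH16}. Our hard case is designed so that this comparison is immediate. The proof of Theorem~\ref{thm:sharp} uses two more known devices: the expansion of random Pauli sums over pairings (see~\cite{ES14}), and the binary rank of the crossing matrix of a pairing (see~\cite{Moran84}). We prove what we need of each.

Keskin, Luo, Majid, and Radzihovsky~\cite{KLMR26} and Nayak and Zhou~\cite{NZ26} recently used Fisher information to obtain tight bounds for measurements on a limited number of copies. For single-copy schemes these bounds are $\Omega(8^N/\eps^2)$. The cancellation in Lemma~\ref{lem:kl} is a finite-difference form of the vanishing mean of the score, which is standard in such arguments.

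\paragraph{Organization.} Section~\ref{sec:weights} introduces the weights, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:hard} builds the hard case, and Section~\ref{sec:lower} completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:sharp} proves Theorem~\ref{thm:sharp}.

\section{Why weights?}\label{sec:weights}

Let $\cP_r=\{\eye,X,Y,Z\}^{\otimes r}$ be the set of Pauli observables on $r$ qubits, with $\cP_0=\{1\}$. If $P$ has $w$ non-identity factors, the Pauli estimator learns $\Tr[P\rho]$ with variance about $3^w/n$. It is natural to hide a signal of comparable size in every coefficient. We therefore use the probability distribution on $\cP_r$ given by
\[
\mu(\eye)=\tfrac1{10},\qquad\mu(X)=\mu(Y)=\mu(Z)=\tfrac3{10},\qquad
\mu(\sigma_1\otimes\dots\otimes\sigma_r)=\prod_{j=1}^r\mu(\sigma_j).
\]
A \emph{product state} is a tensor product $\phi=\phi_1\otimes\dots\otimes\phi_r$ of one-qubit density matrices. The Bloch vector of each $\phi_j$ has length at most one, so
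\begin{equation}\label{eq:ten}
\sum_{P\in\cP_r}\mu(P)^2\Tr[P\phi]^2
=\prod_{j=1}^r\frac{1+9\big(\Tr[X\phi_j]^2+\Tr[Y\phi_j]^2+\Tr[Z\phi_j]^2\big)}{100}
\le10^{-r}.
\end{equation}
This inequality is the source of the number ten in our bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup}

An adaptive single-qubit scheme measures each copy with a tensor product of $N$ one-qubit POVMs, chosen as a function of the earlier outcomes. For a transcript $x=(x_1,\dots,x_n)$, let $M_x$ be the tensor product of the $nN$ POVM elements observed along it. Then $x$ has probability $\Tr[M_x\rho^{\otimes n}]$. Summing over $x_n$, then $x_{n-1}$, and so on, shows that the $M_x$ add up to the identity. After discarding zero elements and normalizing the factors, we have
\begin{equation}\label{eq:model}
M_x=c_x\,\psi_{x,1}\otimes\dots\otimes\psi_{x,n},\qquad\sum_xM_x=\eye,
\end{equation}
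where $c_x>0$ and each $\psi_{x,t}$ is an $N$-qubit product state. A random seed is treated as part of $x$, with its probability absorbed into $c_x$. Thus the estimate $\hat\rho$ is a function of $x$. For continuous outcomes, read sums over $x$ as integrals.

We use nothing about the scheme except~\eqref{eq:model}. Hence our bounds also hold when the $nN$ qubits are measured in any adaptive order, even one that moves back and forth between copies.

\subsection{Norms and nets}

We write $\tracenorm\cdot$ for the trace norm and $\opnorm\cdot$ for the operator norm. The symbol $\tr$ denotes the \emph{normalized} trace, so that $\tr\eye=1$ in every dimension.

There is a set $\cS$ of at most $9^D$ unit vectors in $\mathbb R^D$ such that every real symmetric $D\times D$ matrix $W$ satisfies
\begin{equation}\label{eq:net}
\opnorm W\le2\max_{v\in\cS}|\langle v|W|v\rangle|.
\end{equation}
Indeed, a maximal $\frac14$-separated subset of the unit sphere has at most $9^D$ points, by comparing volumes. Moving an extremal unit eigenvector to the nearest such point changes the quadratic form by at most $\frac12\opnorm W$. The same argument applies to Hermitian matrices on $\mathbb C^D$, with $81^D$ vectors.

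\subsection{Probability divergences}

For distributions $p$ and $p'$, let $\TV(p,p')=\sup_B|p(B)-p'(B)|$ and $\KL(p\,\|\,p')=\E_{x\sim p}\ln\frac{p(x)}{p'(x)}$. Pinsker's inequality states that $\TV(p,p')^2\le\frac12\KL(p\,\|\,p')$.

\section{Design of the hard case}\label{sec:hard}

The perturbation must have bounded norm, and product states must reveal little about it.

\begin{definition}\label{def:family}
Let $V_1,\dots,V_\ell$ be traceless Hermitian $d\times d$ matrices with $\tr[V_iV_j]=0$ for $i\ne j$, and suppose that the numbers $q_i=\tr[V_i^2]$ sum to one. For $z\in\{-1,1\}^\ell$ put $A_z=\sum_iz_iV_i$. We call $(V_i)$ a \emph{$(K,\gamma)$-family} if
\begin{enumerate}
\item[(a)] $\Pr[\opnorm{A_z}>K]\le0.05$ for uniformly random $z$, and
\item[(b)] $\sum_iq_i\Tr[V_i\psi]^2\le\gamma$ for every $N$-qubit product state $\psi$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:family}
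For every $N\ge1$ there is a $\big(10,\ 11N^{1/3}10^{-N}\big)$-family.
\end{lemma}

\begin{proof}
Let $D=2^m$ be the power of two with $N<D\le2N$, so that $1\le m\le N$. The indices are the triples $i=(P,a,b)$ with $P\in\cP_{N-m}$ and $1\le a<b\le D$. Set
\[
V_i=P_i\otimes F_i,\qquad P_i=P,\qquad
F_i=\sqrt{\frac{\mu(P)}{D-1}}\,\big(|a\rangle\langle b|+|b\rangle\langle a|\big).
\]
These matrices are Hermitian, traceless, and pairwise orthogonal, and the numbers $q_i=\mu(P)/\binom D2$ sum to one. Both (a) and (b) will use the following estimate, valid for every $D\times D$ density matrix $\chi$:
\begin{equation}\label{eq:small}
\sum_{a<b}\frac{(\chi_{ab}+\chi_{ba})^2}{D-1}
\le\frac2{D-1}\Big(\Tr[\chi^2]-\sum_a\chi_{aa}^2\Big)
\le\frac2{D-1}\Big(1-\frac1D\Big)=\frac2D.
\end{equation}

\emph{Property (a).} Erase the Pauli factors from $A_z$ to get the real symmetric $D\times D$ matrix $W_z=\sum_iz_iF_i$. For every $k$,
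\[
\E\tr[A_z^k]=\sum_{i_1,\dots,i_k}\E[z_{i_1}\cdots z_{i_k}]\;\tr[F_{i_1}\cdots F_{i_k}]\;\tr[P_{i_1}\cdots P_{i_k}]\le\E\tr[W_z^k],
\]
because in each term the first two factors are nonnegative and the third has modulus at most one. The Taylor coefficients of $\cosh$ are nonnegative, so
\begin{equation}\label{eq:cosh}
\E\cosh(D\opnorm{A_z})\le d\,\E\tr\cosh(DA_z)\le d\,\E\tr\cosh(DW_z)\le d\,\E\cosh(D\opnorm{W_z}).
\end{equation}
For a unit vector $v\in\mathbb R^D$, inequality~\eqref{eq:small} with $\chi=|v\rangle\langle v|$ gives $\sum_i\langle v|F_i|v\rangle^2\le2/D$. Since $\cosh s\le e^{s^2/2}$,
\[
\E\cosh\big(2D\langle v|W_z|v\rangle\big)=\prod_i\cosh\big(2D\langle v|F_i|v\rangle\big)\le e^{4D}.
\]
Summing over the net in~\eqref{eq:net} and using $d\le2^D$, we bound~\eqref{eq:cosh} by $2^D9^De^{4D}\le e^{7D}$. As $D\ge2$, Markov's inequality gives $\Pr[\opnorm{A_z}>10]\le2e^{-3D}<0.05$.

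\emph{Property (b).} Write $\psi=\phi\otimes\chi$, where $\chi$ is the state of the last $m$ qubits. By~\eqref{eq:ten} and~\eqref{eq:small},
\begin{align*}
\sum_iq_i\Tr[V_i\psi]^2
&=\binom D2^{-1}\cdot\sum_P\mu(P)^2\Tr[P\phi]^2\cdot\sum_{a<b}\frac{(\chi_{ab}+\chi_{ba})^2}{D-1}\\
&\le\frac4{D^2}\cdot10^{m-N}\cdot\frac2D=8\Big(\frac54\Big)^m10^{-N}.
\end{align*}
Finally $(5/4)^3<2$, so $8(5/4)^m\le8(2N)^{1/3}\le11N^{1/3}$.
\end{proof}

\section{From the hard case to ten}\label{sec:lower}

Every family as in Definition~\ref{def:family} yields a lower bound.

\begin{proposition}\label{prop:assouad}
Suppose that a $(K,\gamma)$-family exists and that $0<\eps\le1/(30K^2)$. If a measurement of the form~\eqref{eq:model} achieves $\tracenorm{\hat\rho-\rho}\le\eps$ with probability at least $0.9$ for every $\rho$, then
\[
n\ge\frac1{3000K^2\gamma\,\eps^2}.
\]
\end{proposition}

Put $\delta=10K\eps$, so that $\delta K\le1/3$. Call $z$ \emph{good} if $\opnorm{A_z}\le K$, and define
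\[
\rho_z=\frac{\eye+\delta A_z}d\quad\text{if $z$ is good},\qquad\rho_z=\frac\eye d\quad\text{otherwise}.
\]
Each $\rho_z$ has trace one and eigenvalues in $[\frac2{3d},\frac4{3d}]$, so it is a state. Let $p_z$ be the distribution of the transcript on input $\rho_z$, and let $z^{\oplus i}$ be $z$ with its $i$th sign flipped. We show that tomography recovers most of the signs, while a typical flip barely changes $p_z$.

\subsection{Weighted Hamming separation}

\begin{lemma}\label{lem:hamming}
If $z$ and $z'$ are good, then $\sum_{i:\,z_i\ne z'_i}q_i\le\tracenorm{\rho_z-\rho_{z'}}/(20\eps)$.
\end{lemma}

\begin{proof}
By orthogonality and H\"older's inequality,
\[
2\sum_{i:\,z_i\ne z_i'}q_i=\tr[A_z(A_z-A_{z'})]=\frac1\delta\Tr[A_z(\rho_z-\rho_{z'})]\le\frac K\delta\tracenorm{\rho_z-\rho_{z'}}.\qedhere
\]
\end{proof}

\subsection{Divergence upper bound for one flip}

\begin{lemma}\label{lem:kl}
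If $z$ is good, then $\sum_{i:\,z^{\oplus i}\text{ good}}q_i\,\KL(p_z\,\|\,p_{z^{\oplus i}})\le9\delta^2\gamma n$.
\end{lemma}

\begin{proof}
Fix $i$ with $z^{\oplus i}$ good, and let $\Delta=\rho_{z^{\oplus i}}-\rho_z=-2\delta z_iV_i/d$. By~\eqref{eq:model},
\[
\frac{p_{z^{\oplus i}}(x)}{p_z(x)}=\prod_{t=1}^n\big(1+u_t(x)\big),\qquad
u_t(x)=\frac{\Tr[\Delta\psi_{x,t}]}{\Tr[\rho_z\psi_{x,t}]}.
\]
The eigenvalue bounds on the two states give $1+u_t(x)\ge\frac12$ and $|u_t(x)|\le3\delta\,|\Tr[V_i\psi_{x,t}]|$. Each $u_t$ has mean zero, since
\[
\E_{x\sim p_z}u_t(x)=\sum_x\Tr\Big[M_x\big(\rho_z^{\otimes(t-1)}\otimes\Delta\otimes\rho_z^{\otimes(n-t)}\big)\Big]=\Tr\Delta=0.
\]
Using $-\ln(1+u)\le-u+u^2$ for $u\ge-\frac12$, we obtain
\[
\KL(p_z\,\|\,p_{z^{\oplus i}})\le\sum_{t=1}^n\E_{x\sim p_z}u_t(x)^2\le9\delta^2\sum_{t=1}^n\E_{x\sim p_z}\Tr[V_i\psi_{x,t}]^2.
\]
The distribution $p_z$ does not depend on $i$. Multiply by $q_i$, sum over $i$, and apply property (b) to each $\psi_{x,t}$.
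\end{proof}

\subsection{Combining the two bounds}

\begin{proof}[Proof of Proposition~\ref{prop:assouad}]
Draw $z$ uniformly, then $x\sim p_z$, and independently an index $i$ with probability $q_i$. Let $\hat z=\hat z(x)$ be a good vector that minimizes $\tracenorm{\hat\rho(x)-\rho_{\hat z}}$.

Except with probability $0.05+0.1$, the vector $z$ is good and $\tracenorm{\hat\rho-\rho_z}\le\eps$. In that case $\tracenorm{\rho_z-\rho_{\hat z}}\le2\eps$, so by Lemma~\ref{lem:hamming} the wrong signs of $\hat z$ have total weight at most $0.1$. Hence $\Pr[\hat z_i\ne z_i]\le\frac14$.

For fixed $z$ and $i$, the definition of total variation distance gives
\[
\TV(p_z,p_{z^{\oplus i}})\ge1-p_z(\hat z_i\ne z_i)-p_{z^{\oplus i}}(\hat z_i\ne-z_i).
\]
Since $z^{\oplus i}$ is also uniform, both subtracted terms average to $\Pr[\hat z_i\ne z_i]$. Therefore
\[
\frac12\le\E_{z,i}\,\TV(p_z,p_{z^{\oplus i}})\le0.1+\sqrt{\frac{9\delta^2\gamma n}2}.
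\]
Here $0.1$ bounds the probability that $z$ or $z^{\oplus i}$ is not good. The remaining pairs are bounded by Pinsker's inequality, Jensen's inequality, and Lemma~\ref{lem:kl}. Substituting $\delta=10K\eps$ gives $450K^2\gamma\eps^2n\ge0.16$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:assouad} to the family of Lemma~\ref{lem:family}, and note that $3000\cdot10^2\cdot11<10^7$.
\end{proof}

\section{It is exactly ten}\label{sec:sharp}

The factor $N^{1/3}$ was the price of setting $m$ qubits aside. With one more computation, we can use the weights $\mu$ on all $N$ qubits and still compare with a small matrix.

\begin{lemma}\label{lem:sharp}
The matrices $V_P=\sqrt{\mu(P)/(1-10^{-N})}\,P$, for $P\in\cP_N\setminus\{\eye\}$, form a $(400,\ 2\cdot10^{-N})$-family.
\end{lemma}

\begin{proof}
The matrices are Hermitian, traceless, and orthogonal, and the numbers $q_P=\mu(P)/(1-10^{-N})$ sum to one. Property (b) follows from~\eqref{eq:ten}, since $(10/9)^2<2$. For property (a), now take $m=\lfloor N/7\rfloor$ and $D=2^m$. With independent standard Gaussian coefficients, define
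\[
G=\sum_{P\in\cP_N}\sqrt{\mu(P)}\,g_PP,\qquad H=\frac1D\sum_{Q\in\cP_m}h_QQ.
\]
We claim that $\E\tr[G^{2k}]\le\E\tr[H^{2k}]$ for all $k$.

Consider a partition $\omega$ of $\{1,\dots,2k\}$ into pairs. Number its pairs $1,\dots,k$, and let $\omega(j)$ be the number of the pair containing $j$. For a distribution $\nu$ on $\{\eye,X,Y,Z\}$, put $\tau_\nu(\omega)=\E\tr[\sigma_{\omega(1)}\cdots\sigma_{\omega(2k)}]$, where $\sigma_1,\dots,\sigma_k$ are independent with law $\nu$. Wick's formula writes a moment of centered Gaussians as the sum, over pairings, of the products of covariances. Since traces and weights both factor over qubits, it gives
\[
\E\tr[G^{2k}]=\sum_\omega\tau_\mu(\omega)^N,\qquad\E\tr[H^{2k}]=\sum_\omega\tau_{\mathrm{unif}}(\omega)^m.
\]

Fix $\omega$. Define $C\in\F_2^{k\times k}$ by $C_{st}=1$ exactly when $s\ne t$ and the two pairs cross, that is, appear in the order $stst$ or $tsts$. Let $r$ be the rank of $C$. Write $\sigma_s$ as $X^{\alpha_s}Z^{\beta_s}$ up to a phase, with $\alpha,\beta\in\F_2^k$. Exchanging $\sigma_s$ and $\sigma_t$ produces the sign $(-1)^{\alpha_s\beta_t+\alpha_t\beta_s}$. Sorting the word into $\sigma_1^2\cdots\sigma_k^2=\eye$ takes an odd number of such exchanges exactly when $s$ and $t$ cross. Hence
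\[
\tau_\nu(\omega)=\E\,(-1)^{\beta^{\mathsf T}C\alpha},\qquad\text{and in particular}\qquad\tau_{\mathrm{unif}}(\omega)=\Pr[C\alpha=0]=2^{-r}.
\]

Under $\mu$, the bits $\alpha_s$ are independent with $\Pr[\alpha_s=1]=0.6$. Given $\alpha$, the signs $(-1)^{\beta_s}$ are independent, each with mean $0$ or $-\frac12$. Thus $|\tau_\mu(\omega)|\le\E\,2^{-|C\alpha|}$, where $|\cdot|$ in the exponent is the Hamming weight. Choose an invertible $r\times r$ submatrix of $C$, with rows $S$ and columns $T$, and condition on the bits of $\alpha$ outside $T$. The map $\alpha_T\mapsto(C\alpha)_S$ is then a bijection, so each of its values has probability at most $0.6^r$. Therefore
\[
|\tau_\mu(\omega)|\le0.6^r\sum_{y\in\F_2^r}2^{-|y|}=0.9^r.
\]
Since $0.9^7<\frac12$, we get $|\tau_\mu(\omega)|^N\le2^{-rm}=\tau_{\mathrm{unif}}(\omega)^m$. This proves the claim.

For a unit vector $v\in\mathbb C^D$, the variable $\langle v|H|v\rangle$ is a centered Gaussian with variance $D^{-2}\sum_Q\langle v|Q|v\rangle^2=1/D$. Also $N<7(m+1)\le7D$. Arguing as in~\eqref{eq:cosh} and using the complex form of~\eqref{eq:net},
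\[
\E\cosh(D\opnorm G)\le d\,\E\cosh(D\opnorm H)\le2^{7D}\,81^D\,e^{2D}\le e^{12D}.
\]
Jensen's inequality now gives $\E\opnorm G\le13$. Finally, let $z_P$ be the sign of $g_P$ for $P\ne\eye$. Then $z$ is uniform and $\E[G\mid z]=\sqrt{2(1-10^{-N})/\pi}\,A_z$, where the scalar exceeds $3/4$. By convexity $\E\opnorm{A_z}\le\frac43\cdot13<20$, and Markov's inequality gives (a) with $K=400$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Apply Proposition~\ref{prop:assouad} to the family of Lemma~\ref{lem:sharp}, and note that $30\cdot400^2<10^7$.
\end{proof}

\end{document}
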